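# The Cost of a Rank-Deficient Second Hop in a Vector Gaussian Parallel Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian network in which $K$ single-antenna relays connect a multi-antenna source to a destination with $N$ antennas. The source power is fixed and the relay power $P$ grows. We ask how the rank of the second hop affects the speed at which the capacity approaches the broadcast cut-set bound. For a rank-one second hop, the gap is $O(1/P)$ if and only if a matrix determined by the first hop has a one-factor form, which always holds for two relays. With three relays, a rank-one second hop, a full-rank first hop and sufficiently large source power, the gap is of exact order $P^{-2/3}$ whenever a certain phase $\phi$ of the first hop satisfies $0<|\phi|<\pi/2$. If waterfilling on the first hop uses $m\le K/2$ modes, the gap is $P^{-\min(1,N/m)+o(1)}$ for almost all channels. The converses hold for arbitrary codes and relay functions. The achievability results combine dirty paper coding with computation over the second hop.

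## I. Introduction

A group of relays can serve as a distributed antenna array only to the extent that their observations reach the destination. The parallel relay network of Schein and Gallager [1] is the simplest model of this limitation. Kim and Chung [2] studied its two-relay version with multiple antennas at the source and the destination. They showed that, as the relay power grows, amplify-and-forward (AF) approaches the broadcast bound if the second hop has full rank. Compress-and-forward (CF) does so for every rank.

These limits do not say whether rank deficiency has a cost for the *best* scheme. Constant-gap approximations [3], [4] cannot resolve a vanishing gap, and the high-power analysis in [5] concerns AF. Converses stronger than the cut-set bound are known for the primitive relay channel [6], [7] and the primitive diamond channel [8], [9]. Their Gaussian versions treat scalar sources and orthogonal relay links, where no function can be computed over the air.

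In this paper, we determine the order of the gap $\Delta(P)$ between the broadcast bound and the capacity in three settings. The answers depend on a matrix $\mathbf B$ defined from the first hop.

- For a rank-one second hop, $\Delta(P)=O(1/P)$ exactly when $\mathbf B$ is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most one. In the network of [2], rank deficiency therefore costs nothing in order, although it slows CF to $P^{-1/2}$.
- For three relays and a rank-one second hop, $\Delta(P)=\Theta(P^{-2/3})$ on an explicit open set of first hops. The exponent can change with a phase while all channel norms and pairwise angles stay fixed.
- If $m=\operatorname{rank}\mathbf B\le K/2$, then $\Delta(P)=P^{-\min(1,N/m)+o(1)}$ for almost all channels, however many relays there are.

Several ingredients come from earlier work. Superposing decoded and forwarded streams goes back to [10]. Computing linear functions of relay observations builds on [11], [12], and over-the-air computation of sufficient statistics is studied in [13]. Improper signaling was used for alignment in [14], and the channel side of our multi-antenna scheme follows [15]. Lemma 1 uses the coupling approach of [16], [17]. Resampling given a sum is a device from entropic sumset theory [18]. The closest algebraic result is that of Grossmann and Woerdeman [19], who found the fractional minimal rank $3/2$ for a $3\times3$ cycle pattern. Our three-relay converse obtains the same number for arbitrary nonlinear codes. Diagonal-plus-low-rank decompositions are the subject of factor analysis [20].

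Section II gives the model. Section III derives upper bounds on the capacity, and Section IV describes the coding scheme. Section V combines them. Examples and conclusions follow in Sections VI and VII.

## II. System Model

The received signals are
$$y_{ri}=\mathbf g_i\mathbf x_s+n_{ri}\quad(1\le i\le K),\qquad \mathbf y_d=\sum_{i=1}^K\mathbf h_ix_{ri}+\mathbf n_d,$$
where

- $\mathbf x_s\in\mathbb C^M$ has average power at most $P_s>0$, and each $x_{ri}\in\mathbb C$ has average power at most $P$;
- the rows $\mathbf g_i$ form $\mathbf G\ne\mathbf 0$, and the nonzero columns $\mathbf h_i\in\mathbb C^N$ form $\mathbf H$;
- all noise components are independent $\mathcal{CN}(0,1)$.

Codes and the capacity $C(P)$ are defined as in [2]. In particular, each relay input is an arbitrary function of that relay's past observations. Logarithms are natural and $j=\sqrt{-1}$. Matrices act on length-$n$ blocks symbol by symbol. Constants, including those in $O(\cdot)$, may depend on $\mathbf G,\mathbf H,P_s$, but not on $P$, $n$ or the code.

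**Definition 1.** The broadcast bound and the gap are
$$C_\infty=\max_{\operatorname{tr}\mathbf Q_s\le P_s}\log\det(\mathbf I+\mathbf{GQ}_s\mathbf G^\dagger),\qquad \Delta(P)=C_\infty-C(P).$$

By strict concavity, the optimal $\mathbf\Sigma=\mathbf I+\mathbf{GQ}_s^{opt}\mathbf G^\dagger$ is unique.

**Definition 2.** The *coupling matrix* is $\mathbf B=[b_{ik}]=\mathbf I-\mathbf\Sigma^{-1}\succeq\mathbf 0$. It is *one-factor* if $\mathbf B-\mathbf{vv}^\dagger$ is diagonal and nonnegative for some $\mathbf v\in\mathbb C^K$.

The range of $\mathbf B$ is spanned by the $m$ left singular vectors of $\mathbf G$ that receive power under waterfilling. If $m=K$ and $\mu$ is the water level, then
$$\mathbf B=\mathbf I-\mu^{-1}(\mathbf{GG}^\dagger)^{-1}.\tag{1}$$

## III. Capacity Upper Bounds

Fix $P\ge2$ and $\delta$ with $\Delta(P)<\delta\le1$, and put $L=\log(1/\delta)$. Write the block received by relay $i$ as $Y_i=S_i+Z_i$, where $S=\mathbf G\mathbf x_s^n$. By Fano's inequality, some code satisfies $I(S;\mathbf y_d^n)\ge n(C_\infty-\delta)$. We fix such a code.

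Split the destination noise into $K$ i.i.d. Gaussian parts $\mathbf n_i$. For a set $\mathcal A$ of relays, define
$$T_i=\mathbf h_ix_{ri}^n+\mathbf n_i,\qquad T_{\mathcal A}=\sum_{i\in\mathcal A}T_i,\qquad J_{\mathcal A}=I(Y_{\mathcal A};T_{\mathcal A}|S).$$
Given $S$, the pairs $(Y_i,T_i)$ are independent. If $\mathbf H_{\mathcal A}$ consists of the columns in $\mathcal A$, the power constraints give
$$J_{\mathcal A}=h(T_{\mathcal A}|S)+O(n)\le n\operatorname{rank}(\mathbf H_{\mathcal A})\log P+O(n).\tag{2}$$

Let $\mathbb P$ denote the law induced by the code, and let $\mathbb Q=\mathcal{CN}(0,\mathbf\Sigma)^{\otimes n}$. The optimality condition for $\mathbf Q_s^{opt}$ gives
$$I(S;Y)+D(\mathbb P_Y\|\mathbb Q)=\mathbb E\,D(\mathbb P_{Y|S}\|\mathbb Q)\le nC_\infty.$$
Let $U$ be the output of any channel from $Y$ with $I(S;U)\ge I(S;\mathbf y_d^n)$. The chain rule gives
$$n\delta\ge D(\mathbb P_Y\|\mathbb Q)+I(S;Y|U)\ge\mathbb E\,D(\mathbb P_{Y|S,U}\|\mathbb Q_{Y|U}),\tag{3}$$
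where $\mathbb Q_{Y|U}$ is the posterior under the prior $\mathbb Q$.

Let $[A]$ denote $A$ with every real coordinate rounded down to $\sqrt\delta\,\mathbb Z$. We use two facts for $A\in\mathbb C^{kn}$ with $k$ fixed.

- **(Q1)** If $A$ can be estimated from $U$ with mean square error $O(n\delta)$, then $H([A]\,|\,U)=O(n)$. Indeed, an integer vector with $O(n)$ coordinates and second moment $O(n)$ has entropy $O(n)$.
- **(Q2)** $H([A]\,|\,U)\ge h(A|U)+knL$.

### A. What a Group of Relays Must Deliver

Let $\bar{\mathcal A}$ be the complement of $\mathcal A$, and let $\mathbf B_{\bar{\mathcal A}\mathcal A}$ be the submatrix with rows $\bar{\mathcal A}$ and columns $\mathcal A$.

**Lemma 1.** *Let $V=\mathbf B_{\bar{\mathcal A}\mathcal A}Y_{\mathcal A}$ and $W=V+Z'$, where $Z'$ is independent unit-variance complex Gaussian noise. Then*
$$I(V;W|S,T_{\mathcal A})\le2n\delta,\qquad \operatorname{mmse}(V|S,T_{\mathcal A},W)\le2n\delta,\qquad H([V]\,|\,S,T_{\mathcal A})=O(n).$$

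*Proof:* Apply (3) with $U=(T_{\mathcal A},Y_{\bar{\mathcal A}})$, of which $\mathbf y_d^n$ is a degraded version. Let $\nu$ be the law of $Y_{\mathcal A}$ given $(S,T_{\mathcal A})$. Put $\bar Z=Z_{\bar{\mathcal A}}$, which is independent of $(S,T_{\mathcal A},Y_{\mathcal A})$.

The likelihood of $T_{\mathcal A}$ cancels in the density of $\mathbb Q_{Y_{\mathcal A}|U}$ with respect to $\nu$. This density is therefore proportional to
$$\exp\{f(y)+2\operatorname{Re}\langle\bar Z,\mathbf B_{\bar{\mathcal A}\mathcal A}y\rangle\},$$
where the quadratic function $f$ depends only on $S$. Hence
$$n\delta\ge\mathbb E\log\int e^{f(y)+2\operatorname{Re}\langle\bar Z,\mathbf B_{\bar{\mathcal A}\mathcal A}y\rangle}\,d\nu(y)-\mathbb E\int f\,d\nu .$$
Take any coupling of $\bar Z$ with $Y'\sim\nu$, and put $V'=\mathbf B_{\bar{\mathcal A}\mathcal A}Y'$. The Gibbs variational inequality, applied to the law of $Y'$ given $\bar Z$, yields
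$$n\delta\ge2\operatorname{Re}\mathbb E\langle\bar Z,V'\rangle-I(\bar Z;Y'|S,T_{\mathcal A}).$$

Let $W_\gamma=\sqrt\gamma V+\bar Z$ and $\mathcal I(\gamma)=I(V;W_\gamma|S,T_{\mathcal A})$. By the I-MMSE relation [21], $\mathcal I'(\gamma)=\operatorname{mmse}(V|S,T_{\mathcal A},W_\gamma)$. Draw $Y'$ from the posterior of $Y_{\mathcal A}$ given $(S,T_{\mathcal A},W_\gamma)$. Then
$$\mathbb E\langle\bar Z,V'\rangle=\mathbb E\langle W_\gamma,V\rangle-\sqrt\gamma\,\mathbb E\langle V,V'\rangle=\sqrt\gamma\,\mathcal I'(\gamma),$$
and $I(\bar Z;Y'|S,T_{\mathcal A})\le I(W_\gamma;Y'|S,T_{\mathcal A})=\mathcal I(\gamma)$. Thus
$$2\sqrt\gamma\,\mathcal I'(\gamma)\le n\delta+\mathcal I(\gamma).$$

Integrating from $\mathcal I(0)=0$ gives $\mathcal I(1)\le(e-1)n\delta$. Since $\mathcal I$ is concave, $\mathcal I'(1)\le2n\delta$ and $\mathcal I(1/\delta)\le2n$. Finally, $H([V]\,|\,S,T_{\mathcal A})\le\mathcal I(1/\delta)+H([V]\,|\,W_{1/\delta})=O(n)$ by (Q1). ∎

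**Theorem 1 (Cut-rank bound).** *If $k=\operatorname{rank}\mathbf B_{\bar{\mathcal A}\mathcal A}>0$, then*
$$\Delta(P)=\Omega\big(P^{-\operatorname{rank}(\mathbf H_{\mathcal A})/k}\big).$$

*Proof:* Apply (Q2) to $k$ linearly independent rows of $V$. With Lemma 1, this gives
$$J_{\mathcal A}\ge I([V];T_{\mathcal A}|S)\ge knL-O(n).\tag{4}$$
Combine this with (2) and let $\delta\downarrow\Delta(P)$. ∎

**Remark 1.** Unless $\mathbf B$ is diagonal, a single relay in Theorem 1 gives $\Delta(P)=\Omega(1/P)$. If $\mathbf H$ has rank $K$, AF with zero forcing adds noise of variance $O(1/P)$ and attains this order.

### B. Three Relays Sharing One Receive Dimension

With three relays, every $\mathbf B_{\bar{\mathcal A}\mathcal A}$ has rank at most one, so Theorem 1 gives only $1/P$. The next bound uses the fact that the same three signals enter all three pairwise sums.

**Theorem 2 (Triangle bound).** *Let $K\ge3$, let $\mathbf H$ have rank one, and label any three relays $1,2,3$.*

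*(a) If $\tau=b_{12}b_{23}b_{31}$ is not real, then $\Delta(P)=\Omega(P^{-2/3})$.*

*(b) If $b_{13}=0$ and $b_{12}b_{23}\ne0$, then $\Delta(P)=\Omega(P^{-1/2})$.*

*Proof:* Everything below is conditioned on $S$. For $\{i,k,l\}=\{1,2,3\}$, Lemma 1 gives
$$H([b_{li}Y_i+b_{lk}Y_k]\,|\,T_i+T_k)=O(n).\tag{5}$$

(a) Put $\omega_i=(Y_i,T_i)$ and $\omega=(\omega_1,\omega_2,\omega_3)$. We resample twice, with fresh randomness each time.

1. Draw $(\omega_1',\omega_2')$ from the conditional law of $(\omega_1,\omega_2)$ given $T_1+T_2$.
2. From $(Y_2',Y_3)$, generate the observation $W'$ of Lemma 1 for $\mathcal A=\{2,3\}$. Draw $(\omega_2'',\omega_3'')$ from the conditional law of $(\omega_2',\omega_3)$ given $(T_2'+T_3,W')$.

Both $(\omega_1',\omega_2',\omega_3)$ and $(\omega_1',\omega_2'',\omega_3'')$ have the law of $\omega$. Moreover,
$$T_1'+T_2'=T_1+T_2,\qquad T_1'+T_3''=T_1+T_2+T_3-T_2'',$$
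so both sums are functions of $(\omega,\omega_2'')$. Define
$$V_3=b_{31}Y_1'+b_{32}Y_2',\qquad V_2=b_{21}Y_1'+b_{23}Y_3'',$$
$$E=b_{12}(Y_2'-Y_2'')+b_{13}(Y_3-Y_3'').$$
By (5), $H([V_2],[V_3]\,|\,\omega,\omega_2'')=O(n)$. The vector $E$ is the difference of two conditionally i.i.d. samples, so Lemma 1 gives $\mathbb E\|E\|^2\le4n\delta$. Direct expansion shows that
$$(\tau-\bar\tau)Y_1'=b_{12}b_{23}V_3-b_{13}b_{32}V_2-|b_{23}|^2\,(E-b_{13}Y_3+b_{12}Y_2'').$$
Since $\tau\ne\bar\tau$, (Q1) gives $H([Y_1']\,|\,\omega,\omega_2'')=O(n)$.

The sample $\omega_2''$ depends on $(\omega,Y_1')$ only through $(T_2'+T_3,W')$. Therefore
$$\begin{aligned}H([Y_1']\,|\,\omega)&\le I(T_2'+T_3,W';\omega_2'')+O(n)\\&\le I(T_2+T_3;\omega_2)+2n\delta+O(n)\\&=J_{\{2,3\}}-J_{\{3\}}+O(n),\end{aligned}$$
where we used Lemma 1 and then the equality in (2).

On the other hand, $b_{32}\ne0$, so (5), (Q1) and (Q2) give
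$$\begin{aligned}H([Y_1']\,|\,\omega)&=H([Y_1]\,|\,T_1+T_2)\\&\ge H([Y_1],[Y_2]\,|\,T_1+T_2)-O(n)\\&\ge2nL-J_{\{1,2\}}-O(n).\end{aligned}$$
By (4), $J_{\{3\}}\ge nL-O(n)$. Hence
$$J_{\{1,2\}}+J_{\{2,3\}}\ge3nL-O(n),$$
and (2) gives $3L\le2\log P+O(1)$.

(b) Here (5) shows that $I(Y_2;T_1+T_2)\ge nL-O(n)$. Also,
$$I(Y_1;T_1+T_2|Y_2)=h(T_1+\mathbf n_2)+O(n)\ge J_{\{1\}}-O(n)\ge nL-O(n).$$
Adding the two gives $J_{\{1,2\}}\ge2nL-O(n)$, so $2L\le\log P+O(1)$. ∎

## IV. Decode-and-Compute-Forward

Each relay decodes a private stream. One further stream is decoded only by the destination, from linear functions of the relay observations. The private streams are chosen so that few such functions are needed.

Scale the relay observations by $\sqrt2$ and regard them as real vectors with standard Gaussian noise. Let $\mathbf B_{\mathbb R}$ and $\mathbf\Sigma_{\mathbb R}$ be the $2K\times2K$ real representations of $\mathbf B$ and $\mathbf\Sigma$.

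**Definition 3.** A real symmetric matrix $\mathbf\Phi\succeq\mathbf 0$ is a *residual matrix* if $\mathbf B_{\mathbb R}-\mathbf\Phi$ is block diagonal with $2\times2$ blocks $\mathbf\Lambda_i\succeq\mathbf 0$.

**Definition 4.** The second hop *computes $\mathbf F$ with distortion $\varepsilon$* if, whenever $\|Y\|^2=O(n)$, it can deliver the following with error probability tending to zero:

- a message of rate $C_\infty$ from each relay;
- the block $\mathbf FY+E$, where $E$ is i.i.d. in time, independent of all first-hop variables, and has second moment at most $\varepsilon$ per symbol.

The relays operate with a delay of one block. Shared randomness is allowed, since a good realization can be fixed at the end.

### A. The First Hop: Removing the Private Streams

**Lemma 2.** *Let $\mathbf\Phi$ be a residual matrix, and let the rows of $\mathbf F$ be a fixed basis of its range. If the second hop computes $\mathbf F$ with distortion $\varepsilon$, then $\Delta(P)=O(\varepsilon)$.*

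*Proof:* Put $\mathbf\Sigma_0=\mathbf\Sigma_{\mathbb R}$. Obtain $\mathbf\Sigma_i^{-1}$ by adding $\mathbf\Lambda_i$ to the $i$th diagonal block of $\mathbf\Sigma_{i-1}^{-1}$. Then
$$\mathbf\Sigma_0\succeq\cdots\succeq\mathbf\Sigma_K=(\mathbf I-\mathbf\Phi)^{-1}\succeq\mathbf I.$$
The source sends $K+1$ streams. At the relays, stream $i\le K$ has covariance $\mathbf\Sigma_{i-1}-\mathbf\Sigma_i$, and the last stream has covariance $\mathbf\Sigma_K-\mathbf I$. These covariances sum to $\mathbf\Sigma_{\mathbb R}-\mathbf I$. Precoding with the pseudoinverse of $\mathbf G$ therefore realizes them with power at most $P_s$.

The last stream uses an i.i.d. Gaussian codebook, and the relays treat it as noise. The first $K$ streams use successive dirty paper coding [22], so relay $i$ decodes at rate
$$\frac12\log\frac{\det(\mathbf\Sigma_{i-1})_{ii}}{\det(\mathbf\Sigma_i)_{ii}}=\frac12\log\frac{\det\mathbf\Sigma_{i-1}}{\det\mathbf\Sigma_i}.$$
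Here $(\cdot)_{ii}$ is a diagonal block, and both ratios equal $\det(\mathbf I+\mathbf\Lambda_i(\mathbf\Sigma_{i-1})_{ii})$. The rates sum to $C_\infty-\frac12\log\det\mathbf\Sigma_K$.

The destination learns these messages, reconstructs their contribution to $\mathbf FY$, and subtracts it. For a Gaussian input, Gaussian noise is the worst additive noise of a given covariance [23]. The last stream can thus have rate
$$\frac12\log\frac{\det(\mathbf{F\Sigma}_K\mathbf F^T+\varepsilon\mathbf I)}{\det(\mathbf{FF}^T+\varepsilon\mathbf I)}\ge\frac12\log\det\mathbf\Sigma_K-O(\varepsilon).$$
The inequality holds because the range of $\mathbf\Sigma_K-\mathbf I$ is the row space of $\mathbf F$. ∎

### B. The Second Hop: One Receive Dimension

We use linear hashing as in [11]. Let $w$ lie in a known set $\mathcal W$ of vectors over $\mathbb F_p$. Let $\mathbf\Psi$ be an independent uniformly random matrix with $\ell$ rows. Suppose a receiver sees $\mathbf\Psi w+e$, with $e$ in a known set $\mathcal E$. By the union bound, it recovers $w$ with error probability at most
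$$|\mathcal W|\,|\mathcal E|^2p^{-\ell}.\tag{6}$$

**Theorem 3.** *For any $\mathbf H$, if a residual matrix of rank $r\ge2$ exists, then $\Delta(P)=O(P^{-2/r})$. If $\mathbf B$ is diagonal, then $\Delta(P)=0$ for all large $P$.*

*Proof:* Combine the receive antennas so that every relay has a nonzero scalar gain. Each relay inverts its gain and sends real and imaginary parts from $\{0,\dots,p-1\}$. The power constraint permits a prime $p$ of order $\sqrt P$. After rounding and reduction modulo $p$, the $n$ channel uses form an adder over $\mathbb F_p^{2n}$. With probability tending to one, its noise lies in a fixed set of size $e^{O(n)}$.

Write $\mathbf F=[\mathbf F_1\cdots\mathbf F_K]$. Relay $i$ forms $u_i=\mathbf F_iY_i+d_i$, where the dithers $d_i$ are independent and uniform on $[0,1)^{rn}$. For an integer $\kappa$, it quantizes the fractional part $\{u_i\}$ to $a_i=\lfloor\kappa\{u_i\}\rfloor$.

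Let $w_i$ consist of $a_i$ followed by $K$ binary fields of $O(n)$ bits. The $i$th field holds the relay's message and $\lfloor u_i\rfloor$, and the other fields are zero. Relay $i$ transmits $\mathbf\Psi w_i$.

The sum $\sum_iw_i$ takes at most $(K\kappa)^{rn}e^{O(n)}$ values. By (6), it is recovered if
$$r\log(K\kappa)+c<2\log p$$
for a suitable constant $c>0$. This condition implies $K\kappa<p$, so there is no wraparound, and it permits $\kappa$ of order $P^{1/r}$.

The destination now has the messages and
$$\sum_i\big(\lfloor u_i\rfloor+a_i/\kappa-d_i\big)=\mathbf FY+\sum_i\big(a_i/\kappa-\{u_i\}\big).$$
The $\{u_i\}$ are i.i.d. uniform and independent of the first hop. The distortion is therefore $O(\kappa^{-2})$, and Lemma 2 applies.

If $\mathbf B$ is diagonal, take $\mathbf\Phi=\mathbf 0$. The private streams then carry rate $C_\infty$, and only the binary fields are needed. ∎

### C. The Second Hop: Several Receive Dimensions

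With several antennas, the coefficients applied by the channel generally differ from those the destination needs. We represent the observations by polynomials. These are evaluated at one set of coefficients for quantization and at the other for transmission.

**Theorem 4.** *Let $N\le m$. For almost every $\mathbf F\in\mathbb C^{m\times K}$, almost every $\mathbf H\in\mathbb C^{N\times K}$ and every $\eta>0$, the second hop computes $\mathbf F$ with distortion $O(P^{-N/m+\eta})$.*

*Proof:* Consider integer polynomials in $2mK$ real variables $t$, the real and imaginary parts of a matrix $[t_{ai}]$. If all exponents are less than $s$, there are $D=s^{2mK}$ monomials. Put $D'=(s+1)^{2mK}$, and let $\|f\|$ be the largest absolute coefficient of $f$. Constants in this proof may also depend on $\mathbf F$, $s$ and $\epsilon$.

The theorem of Kleinbock and Margulis [24] implies the following for almost every $t$. For every $s$ and $\epsilon>0$, there is $c>0$ such that every nonzero polynomial of this form satisfies
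$$|f(t)|\ge c\,\|f\|^{-(D-1)-\epsilon}.\tag{7}$$
Call such $t$ generic.

*Quantization.* Let $\mathbf F$ be generic. In the space of real coefficient vectors, consider the symmetric convex body
$$\|f\|\le\kappa,\qquad|f(\mathbf F)|\le\tfrac c2\kappa^{-(D-1)-\epsilon}.$$
Its volume is of order $\kappa^{-\epsilon}$, and by (7) it contains no nonzero integer point. By Minkowski's second theorem, its last successive minimum is $O(\kappa^\epsilon)$. The integer translates of an $O(\kappa^\epsilon)$ dilate therefore cover the space. Applying this to constant polynomials, every $u\in[0,1)$ has an integer polynomial $f$ with
$$\|f\|=O(\kappa^{1+\epsilon}),\qquad|f(\mathbf F)-u|=O(\kappa^{1-D}).$$

Relay $i$ adds a uniform dither to the real and imaginary parts of each symbol of $Y_i$. The integer parts and the messages are sent by time division in $\epsilon n$ channel uses, which suffice for large $P$. The two fractional parts are approximated as above, giving a polynomial $f_i$ with Gaussian integer coefficients.

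Define $g_a=\sum_it_{ai}f_i$ for $1\le a\le m$. Since $g_a(\mathbf F)=\sum_iF_{ai}f_i(\mathbf F)$, knowing all the $g_a$ computes $\mathbf F$ with distortion $O(\kappa^{-2(D-1)})$.

*Transmission.* Use $m$ rounds of $\ell=\lfloor(1-\epsilon)n/m\rfloor$ channel uses each. Round $k$ serves the rows $k,\dots,k+N-1$ modulo $m$. For almost every $\mathbf H$, Fubini's theorem gives a generic point $t^{(k)}$ in which these rows equal $\mathbf H$.

In round $k$, all relays apply the same fresh random matrix $\mathbf\Psi_k\in\mathbb F_p^{\ell\times n}$ to the time sequence of each real coefficient of $f_i$. This produces $\ell$ polynomials $c_i$ whose real coefficients lie in $\{0,\dots,p-1\}$. Relay $i$ transmits $p^{D'+1}c_i(t^{(k)})$, which needs power $O(p^{2D'+4})$.

The antenna serving row $a$ receives the scaled value of the polynomial $\sum_it_{ai}c_i$, plus noise. By (7) with $s+1$ in place of $s$, distinct candidates are at distance $\Omega(p)$. Each is therefore detected with error probability $e^{-\Omega(p^2)}$. Modulo $p$, the coefficient sequences of these polynomials are the hashes of those of $g_a$.

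Each row is served in $N$ rounds. Each coefficient sequence of $g_a$ is thus observed through $N\ell$ hash symbols. For large $p$, the detection errors lie in a set of size $e^n$ with probability tending to one. By (6), all sequences are recovered if
$$(1-\epsilon)\frac Nm\log p>(1+\epsilon)\log\kappa+O(1).$$
Since $N\le m$, this condition also excludes wraparound. The distortion decays in $P$ with exponent
$$\frac{(1-\epsilon)N(D-1)}{(1+\epsilon)m(D'+2)},$$
which tends to $N/m$ as $s\to\infty$ and $\epsilon\to0$. ∎

## V. The Order of the Gap

### A. Three Relays

**Theorem 5 (Exponent two-thirds).** *Let $K=3$ and let $\mathbf H$ have rank one. Suppose $\tau=b_{12}b_{23}b_{31}\ne0$ has phase $\phi$ with $0<|\phi|<\pi/2$, and put $t=\sin(\pi/6-|\phi|/3)$. If*
$$b_{ii}\ge\Big(\frac1t-2t\Big)\Big|\frac{b_{ik}b_{il}}{b_{kl}}\Big|\qquad\text{whenever }\{i,k,l\}=\{1,2,3\},\tag{8}$$
*then $\Delta(P)=\Theta(P^{-2/3})$.*

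*If $\mathbf G$ has rank three, then $\phi$ does not depend on $P_s$ once $P_s$ is large. When this phase is in the stated range, (8) holds for all sufficiently large $P_s$.*

*Proof:* The lower bound on the gap is Theorem 2(a). By Theorem 3, it remains to find a residual matrix of rank three.

Put $\alpha=\phi/3-\operatorname{sgn}(\phi)\,2\pi/3$. Then $3\alpha\equiv\phi\pmod{2\pi}$, $\cos\alpha=-t$ and $0<t<1/2$. A complex diagonal congruence turns the $(1,2)$, $(2,3)$ and $(3,1)$ entries of $\mathbf B$ into $e^{j\alpha}$. Its diagonal entries become $b_{ii}|b_{kl}/(b_{ik}b_{il})|$. Such a congruence preserves residual matrices and their ranks.

Let $\mathbf R$ be the plane rotation through $\alpha$, and set
$$\mathbf\Phi=\begin{bmatrix}\mathbf A&\mathbf R&\mathbf R^T\\\mathbf R^T&\mathbf A&\mathbf R\\\mathbf R&\mathbf R^T&\mathbf A\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}2t&0\\0&1/t-2t\end{bmatrix}.$$
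Since $\mathbf A\preceq(1/t-2t)\mathbf I$, condition (8) gives $\mathbf\Lambda_i\succeq\mathbf 0$.

The matrix $\mathbf\Phi$ is block circulant. It is therefore unitarily equivalent to the direct sum of the matrices $\mathbf A+\zeta\mathbf R+\bar\zeta\mathbf R^T$ over $\zeta^3=1$. These are
$$\begin{bmatrix}0&0\\0&1/t-4t\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}3t&\mp j\sqrt3\sin\alpha\\\pm j\sqrt3\sin\alpha&1/t-t\end{bmatrix}.$$
Because $\sin^2\alpha=1-t^2$, all three are positive semidefinite of rank one. Hence $\mathbf\Phi\succeq\mathbf 0$ has rank three.

The last assertions follow from (1). As $\mu\to\infty$, the off-diagonal entries scale as $1/\mu$, while $b_{ii}\to1$. ∎

**Remark 2.** The undecoded stream occupies three real dimensions, so it is an improper complex signal. A residual matrix that represents a Hermitian matrix would have real rank at least four, since complex rank one forces $\tau\ge0$.

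**Remark 3.** Subtracting the smallest eigenvalue of $\mathbf B$ gives a residual matrix of rank at most $2(K-1)$. For three relays, the gap is therefore always $O(P^{-1/2})$. In the case of Theorem 2(b), it is $\Theta(P^{-1/2})$.

### B. When One Receive Dimension Is Enough

The previous converses do not use the positivity conditions in Definition 2. The following lemma shows that these conditions are also necessary.

**Lemma 3.** *Let $\mathbf H$ have rank one, and suppose $\Delta(P)\le P^{-1+o(1)}$ along a sequence $P\to\infty$. If $i,k,l$ are distinct and $b_{ik}b_{kl}b_{li}\ne0$, then*
$$0<\frac{b_{ki}b_{il}}{b_{kl}}\le b_{ii}.$$

*Proof:* See the Appendix. ∎

**Theorem 6 (One-factor condition).** *Let $\mathbf H$ have rank one.*

*(a) If $\mathbf B$ is diagonal, then $\Delta(P)=0$ for all large $P$.*

*(b) If $\mathbf B$ is one-factor but not diagonal, then $\Delta(P)=\Theta(1/P)$.*

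*(c) Otherwise, there is $\epsilon>0$ such that $\Delta(P)\ge P^{-1+\epsilon}$ for all large $P$.*

*Proof:* Parts (a) and (b) follow from Theorems 1 and 3, since $\mathbf{vv}^\dagger$ gives a residual matrix of real rank two.

For (c), suppose that no such $\epsilon$ exists. We show that $\mathbf B$ is one-factor. The hypothesis of Lemma 3 holds, and by Theorem 1 every $\mathbf B_{\bar{\mathcal A}\mathcal A}$ has rank at most one.

Join relays $i\ne k$ when $b_{ik}\ne0$. By Theorem 2(b), each component of this graph is a clique. Two edges in different components would give a cut of rank two. Thus at most one component has more than one vertex. We set $v_i=0$ outside it.

If that component is $\{1,2\}$, take $v_1=\sqrt{b_{11}}$ and $v_2=b_{21}/\sqrt{b_{11}}$. Then $|v_2|^2\le b_{22}$ because $\mathbf B\succeq\mathbf 0$.

If it has at least three vertices, put $\beta_i=b_{ki}b_{il}/b_{kl}$ for distinct $i,k,l$ in it. Lemma 3 gives $0<\beta_i\le b_{ii}$. Being real, $\beta_i$ is unchanged when $k$ and $l$ are exchanged. The cut-rank condition gives $b_{ki}/b_{kl}=b_{k'i}/b_{k'l}$, so $\beta_i$ does not depend on $k,l$.

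Label one vertex of the component $1$, and take $v_1=\sqrt{\beta_1}$ and $v_k=b_{k1}/\sqrt{\beta_1}$. Then $v_k\bar v_l=b_{kl}$ for $k\ne l$, and $|v_k|^2=\beta_k\le b_{kk}$. ∎

**Remark 4.** Every $2\times2$ coupling matrix is one-factor. With Remark 1, the network of [2] has gap $\Theta(1/P)$ for either rank of $\mathbf H$, provided $b_{12}\ne0$.

### C. Many Relays

**Theorem 7.** *Fix $K,M,N,P_s$. For almost every $(\mathbf G,\mathbf H)$ for which $m=\operatorname{rank}\mathbf B\le K/2$,*
$$\Delta(P)=P^{-\min(1,N/m)+o(1)}.$$
*For $N=1$, the gap is $\Theta(P^{-1/m})$.*

*Proof:* We may take $\mathbf G$ to have i.i.d. complex Gaussian entries. By unitary invariance, given the singular values of $\mathbf G$, the range of $\mathbf B$ is a uniformly distributed $m$-dimensional subspace. So is the row space of a Gaussian $m\times K$ matrix. Almost surely, then, $\mathbf B=\mathbf F^\dagger\mathbf{DF}$, where $\mathbf D\succ\mathbf 0$, all $m\times m$ minors of $\mathbf F$ are nonzero, and $\mathbf F$ lies outside the null set of Theorem 4.

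For $|\mathcal A|=m$, the matrix $\mathbf B_{\bar{\mathcal A}\mathcal A}=\mathbf F_{\bar{\mathcal A}}^\dagger\mathbf{DF}_{\mathcal A}$ has rank $m$, because $K-m\ge m$. Theorem 1 gives $\Delta(P)=\Omega(P^{-\min(N,m)/m})$.

For achievability, take $\mathbf\Phi=\mathbf B_{\mathbb R}$ in Lemma 2. Apply Theorem 4 with $\min(N,m)$ of the antennas, or Theorem 3 when $N=1$. ∎

## VI. Examples

We compare the capacity with the CF scheme of [2, Theorem 7], extended to $K$ relays. Assume all $b_{ii}>0$, and let $a_i$ be the quantization noise variances. The sum constraint of CF forces $\prod_ia_i=\Omega(P^{-\operatorname{rank}\mathbf H})$. The optimized CF objective decreases in each $a_i$, with derivative $-b_{ii}$ at the origin. The gap of CF is therefore $\Omega(P^{-\operatorname{rank}(\mathbf H)/K})$.

**Example 1 (Equal angles, different exponents).** Let $K=M=3$ and $N=1$. Choose unit-norm channel vectors with
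$$\mathbf g_1\mathbf g_2^\dagger=\mathbf g_2\mathbf g_3^\dagger=\mathbf g_3\mathbf g_1^\dagger=z=\tfrac13e^{j\psi}.$$
The pairwise angles do not depend on $\psi$. For large $P_s$, (1) shows that $b_{12}=b_{23}=b_{31}$ is a positive multiple of $z-\bar z^2$. At $\psi=0$, the matrix $\mathbf B$ is one-factor. For $0<\psi\le10^\circ$,
$$0<\phi=3\arg(z-\bar z^2)\le3\big(10^\circ+\arcsin\tfrac13\big)<90^\circ,$$
so Theorem 5 applies.

The table lists the resulting orders for $N=1$.

| First hop | Gap of CF, at least | Gap of the capacity |
|---|---|---|
| $K=2$, $b_{12}\ne0$ | $P^{-1/2}$ | $P^{-1}$ |
| Example 1, $\psi=0$, large $P_s$ | $P^{-1/3}$ | $P^{-1}$ |
| Example 1, $0<\psi\le10^\circ$, large $P_s$ | $P^{-1/3}$ | $P^{-2/3}$ |
| $K=3$, $b_{13}=0$, $b_{12}b_{23}\ne0$ | $P^{-1/3}$ | $P^{-1/2}$ |
| Almost every $\mathbf G$ with $K\ge2m$ | $P^{-1/K}$ | $P^{-1/m}$ |

## VII. Conclusion

A rank-deficient second hop does not change the limiting capacity, but it can slow convergence for every possible code. For a rank-one second hop, we characterized exactly when this happens. We found the exponent $2/3$ on an open set of three-relay networks, and the generic exponent when there are at least twice as many relays as active modes.

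The exponent is not determined for all channels. For three relays with a rank-one second hop and nonreal $\tau$ outside the region of Theorem 5, we prove only that the gap lies between orders $P^{-2/3}$ and $P^{-1/2}$. The general case $m>K/2$ also remains open.

## Appendix: Proof of Lemma 3

Label the relays $i,k,l$ as $1,2,3$. Along the given sequence, choose codes as in Section III with $\log P=(1+o(1))L$. The notation $o(\cdot)$ refers to this sequence.

By Theorems 1 and 2, all cut ranks are at most one and $\tau$ is real. After rotating the phases of $Y_2$ and $Y_3$, we may assume that $b_{12},b_{13},b_{23}$ are real. This does not change $\beta=b_{21}b_{13}/b_{23}$.

Scale by $\sqrt2$ and regard each block as a vector in $\mathbb R^d$, $d=2n$, with standard Gaussian noise. Let $W_t=\sqrt t\,S+Z'$ be an independent Gaussian observation of $S$. Weak side information of this kind is used in [25].

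**Step 1: each pair of relays can estimate one combination of its signals.** We claim that, for every fixed $\gamma\in(0,1]$,
$$\operatorname{mmse}(b_{23}S_1-b_{13}S_2\,|\,Y_1,Y_2,W_{2\gamma})=o(n).\tag{9}$$

Rotate $(Y_1,Y_2)$ into $Y^\parallel\propto b_{13}Y_1+b_{23}Y_2$ and $Y^\perp=A+Z^\perp$, where $A\propto b_{23}S_1-b_{13}S_2$. Put $\mathcal A=\{1,2\}$ and $R=(T_{\mathcal A},Y^\parallel)$.

Since $\mathbf B_{\bar{\mathcal A}\mathcal A}$ has rank one, $Y^\perp$ and $Y_{\bar{\mathcal A}}$ are independent given $Y^\parallel$ under $\mathbb Q$. Hence, for $U=(R,Y_{\bar{\mathcal A}})$, the posterior $\mathbb Q_{Y^\perp|U}$ depends only on $R$. Then (3) gives
$$I(S;Y^\perp|R)\le n\delta.\tag{10}$$
By (2), Lemma 1 and (Q2),
$$I(Y^\perp;T_{\mathcal A}|S,Y^\parallel)=J_{\mathcal A}-I(Y^\parallel;T_{\mathcal A}|S)\le n\log P-nL+O(n)=o(nL).$$
Consequently,
$$h(Y^\perp|R,W_t)\ge h(Y^\perp|R,S)\ge-o(nL).\tag{11}$$

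The I-MMSE relation and (10) give
$$\frac12\int_0^\gamma\mathbb E\big\|\mathbb E[S|Y_1,Y_2,W_t]-\mathbb E[S|R,W_t]\big\|^2dt=I(W_\gamma;Y^\perp|R)\le n\delta.$$
Choose $t\le\gamma$ at which the integrand is at most $2n\delta/\gamma$. Let $\hat A$ and $\mathbf M$ be the conditional mean and covariance of $A$ given $(Y_1,Y_2,W_t)$.

As a function of $Y^\perp$, the mean $\hat A$ has Jacobian $\mathbf M\succeq\mathbf 0$. The map $Y^\perp\mapsto\hat A+\sqrt\delta\,Y^\perp$ is therefore injective. A change of variables and the Gaussian entropy bound give
$$h(Y^\perp|R,W_t)+\mathbb E\log\det(\mathbf M+\sqrt\delta\,\mathbf I)=h(\hat A+\sqrt\delta\,Y^\perp|R,W_t)\le\frac d2\log\frac{c\delta}\gamma$$
for a constant $c$. With (11), this yields $\mathbb E\log\det(\mathbf I+\mathbf M/\sqrt\delta)=o(nL)$. The number $\nu$ of eigenvalues of $\mathbf M$ above $\delta^{1/4}$ thus satisfies $\mathbb E\nu=o(n)$.

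The pair consisting of $W_t$ and an independent observation of $A$ at SNR $\gamma$ is a degraded version of $W_{2\gamma}$. Using I-MMSE again, and $\log(1+x)\le\min(x,\sqrt x)$, we obtain
$$\gamma\operatorname{mmse}(A|Y_1,Y_2,W_{2\gamma})\le\mathbb E\log\det(\mathbf I+\gamma\mathbf M)\le\gamma d\,\delta^{1/4}+\sqrt{\gamma\,\mathbb E\nu\;\mathbb E\operatorname{tr}\mathbf M}=o(n).$$
This proves (9). In the same way,
$$\operatorname{mmse}(b_{23}S_1-b_{12}S_3\,|\,Y_1,Y_3,W_{2\gamma})=o(n).\tag{12}$$

**Step 2: correlate two of the noises.** Following Sato's idea [26], let $Y^s$ be the first-hop output when $Z_2$ and $Z_3$ have correlation coefficient $s$. The laws of $(S,Y_1,Y_2)$ and $(S,Y_1,Y_3)$ are unchanged.

Fix a small $\rho$ with $\rho b_{23}>0$. Put $W=W_{\rho^2}$ and $g(s)=h(Y^s|W)$, and let $q$ be the density of $\mathbb Q$. Then
$$g(\rho)\le-\mathbb E\log q(Y^\rho)=-\mathbb E\log q(Y)-\rho b_{23}d.$$
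By (3), $-\mathbb E\log q(Y)\le h(Y)+n\delta\le g(0)+I(S;W)+n\delta$. Since $I(S;W)=O(\rho^2d)$,
$$g(0)-g(\rho)\ge d\big(\rho b_{23}-O(\rho^2)-o(1)\big).\tag{13}$$

Let $p_s$ be the density of $Y^s$ given $W$. It is a finite Gaussian mixture, so we may differentiate under the integral and integrate by parts. This gives
$$-g'(s)=\mathbb E\sum_{u=1}^d\partial_{y_{2u}}\partial_{y_{3u}}\log p_s(Y^s).$$
The noise covariance is $\mathbf K_s=\mathbf I+O(|s|)$, and
$$\nabla^2\log p_s=-\mathbf K_s^{-1}+\mathbf K_s^{-1}\operatorname{Cov}(S|Y^s,W)\,\mathbf K_s^{-1}.$$
With $\tilde S=S-\mathbb E[S|Y^s,W]$, it follows that
$$-g'(s)=\mathbb E\langle\tilde S_2,\tilde S_3\rangle+O(|s|d).$$
By (9) and (12), uniformly in $s$,
$$\mathbb E\langle\tilde S_2,\tilde S_3\rangle=\frac{b_{23}}\beta\,\mathbb E\|\tilde S_1\|^2+o(d).\tag{14}$$

It remains to bound $\mathbb E\|\tilde S_1\|^2$. The time-averaged complex second-moment matrix of the unscaled $Y$ is feasible in Definition 1 and has log-determinant at least $C_\infty-\delta$. By compactness and uniqueness of the optimizer, it tends to $\mathbf\Sigma$. At $\mathbf\Sigma$, the linear estimate $\mathbf BY$ of $S$ has error covariance $\mathbf B$. Using the estimate $(\mathbf BY^s)_1$ therefore gives
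$$0\le\frac1d\,\mathbb E\|\tilde S_1\|^2\le b_{11}+O(|s|)+o(1).$$

Let $\bar e$ be the average of this quantity over $s$ between $0$ and $\rho$. Combining (13) and (14), and dividing by $\rho b_{23}d>0$, gives
$$\bar e/\beta\ge1-O(|\rho|)-o(1).$$
Take the limit along the sequence, and then let $\rho\to0$. Since $0\le\bar e\le b_{11}+O(|\rho|)+o(1)$, we conclude that $0<\beta\le b_{11}$. ∎
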